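\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\rate}{\mathrm{cr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\roe}{\mathrm{RoE}}
\newcommand{\blfu}{\mathrm{BLFU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tight Bounds for Multi-Core Paging with\\ I.I.D.\ Requests and Free Interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mari, Mukherjee, Ren and Sankowski model the traffic of a cloud cache of size $k$ by $\kappa$ cores that draw requests independently from one power law. They obtain constant ratio-of-expectations for LRU and Perfect LFU, against an offline optimum that cannot change how the cores are interleaved. We determine how far such guarantees extend when the interleaving can be chosen. Throughout, all requests are i.i.d.\ from one known distribution, the cost is the number of page loads, and the sequences are long.

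Our main result is a lower bound on the offline optimum for every distribution, cache size and number of cores. With it we show that the best online ratio, in the worst case over distributions, is $\Theta(\log(2+k/\kappa))$. A batched version of Perfect LFU attains this ratio. In particular, for $\kappa=\Omega(k)$ a constant ratio needs no power-law assumption.

We also find the order of the ratios of LRU and Perfect LFU when they serve the cores in lock-step, for every power-law exponent $\alpha>0$ and at least $2\max\{k,\kappa\}$ pages. For $\alpha<1$ the ratios stay constant. For $\alpha>1$ they are constant if and only if $\kappa=O(k)$, and every lock-step algorithm, even an offline one, loses a factor polynomial in $\kappa/k$.
\end{abstract}

\section{Introduction}
A cache in a cloud system is shared by many virtual machines. The sequence that it sees depends both on what the machines request and on the order in which the system lets them run. This order affects the cost, since one load can serve all the machines that are waiting for the same page.

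Mari, Mukherjee, Ren and Sankowski~\cite{MMRS} proposed a stochastic model for such systems. Each of $\kappa$ cores requests page $i$ with probability $p_i\propto i^{-\alpha}$. In one round, page $i$ is then requested by some core with probability $1-(1-p_i)^\kappa$. After normalization this is their \emph{multi-core power law}, and its fitted exponent exceeds $1$ on seven of their eight traces. For a cache of size $k$ and at least $2k$ pages, they bound the expected costs of LRU and Perfect LFU by a constant times that of the offline optimum. They also point out that for general distributions no online algorithm can beat the ratio $\Theta(\log k)$.

Their analysis treats the combined traffic as a single i.i.d.\ sequence. Neither the algorithm nor the optimum can hold one core back while another advances. This leaves a question: \emph{what becomes of the constant upper bound and of the logarithmic lower bound when the cores are kept as separate sequences?} We answer it up to constant factors.
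\begin{itemize}
\item[-] We prove a lower bound on the offline optimum that holds for every distribution and covers all interleavings, including those chosen with knowledge of the whole input (Theorem~\ref{thm:offline}).
\item[-] For every distribution we give a formula for the best online cost, up to an absolute constant, and a simple algorithm that achieves it (Theorem~\ref{thm:online}).
\item[-] We deduce that the optimal ratio, in the worst case over distributions, is $\Theta(\log(2+k/\kappa))$ (Theorem~\ref{thm:ratio}). It is thus governed by the cache size per core.
\item[-] For power laws on at least $2\max\{k,\kappa\}$ pages we determine the loss from serving the cores round by round (Theorem~\ref{thm:lockstep}). LRU and Perfect LFU keep a constant ratio against the stronger optimum if $\kappa=O(k)$, which includes the range regarded as typical in~\cite{MMRS}. For $\alpha>1$ this range cannot be enlarged.
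\end{itemize}
The last result uses a different benchmark from~\cite{MMRS} and does not contradict it. The absolute constant in our offline lower bound is very small, and we have not tried to optimize it.

\paragraph{The multi-core paging problem.}
There are $m$ pages and an initially empty cache of size $k$, where $1\le k<m$. Each of $\kappa\ge1$ cores has a sequence of $n$ requests, and $N=\kappa n$. The first unserved request of a core is \emph{pending}. A \emph{schedule} is a sequence of operations of three kinds: load a page at cost $1$, evict a page, or serve a pending request whose page is in the cache. The last two are free. The cache never holds more than $k$ pages, and all requests must be served. There is no charge for keeping a core waiting. We write $\opt$ for the least cost of a schedule.

\paragraph{Stochastic input model.}
All $N$ requests are independent, with a common distribution $\pi$ given by $p_1\ge\dots\ge p_m>0$. We put $p_i=0$ for $i>m$ and $p[x:y]=\sum_{x\le i\le y}p_i$. An online algorithm knows $\pi$ and learns a request when it becomes pending. As in~\cite{MMRS}, the \emph{cost rate} and the \emph{ratio-of-expectations} are
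\[
\rate(\alg)=\limsup_{n\to\infty}\frac{\E[\alg]}{N},
\qquad
\roe(\alg)=\limsup_{n\to\infty}\frac{\E[\alg]}{\E[\opt]},
\]
with $\pi$, $k$ and $\kappa$ fixed. Since $\E[\opt]$ is subadditive in $n$, the cost rate of $\opt$ is a limit. It is positive by Theorem~\ref{thm:offline}, so $\roe(\alg)=\rate(\alg)/\rate(\opt)$.

\paragraph{Batched Least-Frequently-Used.}
Perfect LFU (PLFU) keeps the pages $1,\dots,k$ in the cache and serves any other page by swapping it in and out at cost $2$. \emph{Batched LFU} (BLFU) postpones the swap until enough cores need the page. It uses the thresholds
\[
b_i=\left\lceil\frac{\kappa\sqrt{p_i}}{\sqrt{p_{k+1}}+\dots+\sqrt{p_{k+\kappa}}}\right\rceil
\quad\text{for }k<i\le\min\{m,k+\kappa\},
\qquad b_i=1\quad\text{for }k+\kappa<i\le m.
\]
After loading the pages $1,\dots,k$, it repeats two steps.
\begin{itemize}
\item[-] Serve requests for pages $1,\dots,k$ until none is pending. If some core has now finished, serve all remaining requests as PLFU does, and stop.
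\item[-] Take the least $i>k$ with at least $b_i$ pending requests. Load $i$ in place of $k$, serve those requests, and load $k$ back.
\end{itemize}
Such an $i$ exists because $\sum_{i>k}(b_i-1)<\kappa$. For one core, BLFU is PLFU.

\paragraph{Lock-step algorithms.}
An algorithm is \emph{lock-step} if, for each $t$, it serves the $t$-th requests of all cores (round $t$) before any later request. Lock-step LRU and PLFU merge equal requests within each round and apply their usual rule to the resulting sequence. The page frequencies in this sequence are those of the multi-core power law.

\paragraph{Related works.}
For one i.i.d.\ sequence, Aho, Denning and Ullman~\cite{ADU} found the optimal online algorithm. Its worst ratio to the offline optimum is $\Theta(\log k)$; see~\cite{Fiat,MMRS}. Kumar, Levin, Naor and Panigrahi~\cite{KLNP} refined the upper bound in terms of a parameter of $\pi$ called subset entropy. Chawla and Christou~\cite{CC} bound the offline cost of weighted stochastic caching by relaxing the capacity constraint to a time average. These analyses take the order of the requests as given.

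Paging with free interleaving was introduced, for adversarial inputs, by Feuerstein and Strejilevich de Loma~\cite{FS} under the name multi-threaded paging. Seiden~\cite{Seiden} showed that the randomized competitive ratio is $\Theta(\kappa\log k)$ in the version with infinite sequences and no fairness constraint. That ratio grows with $\kappa$, whereas ours falls. Hassidim~\cite{Has} showed, again for adversarial inputs, that LRU performs badly against an optimum that can delay cores. L\'opez-Ortiz and Salinger~\cite{LS} study a model that forbids deliberate delays.

The closest stochastic result known to us is due to Esfandiari et al.~\cite{EHK}, who give constant-competitive algorithms for a reordering buffer with i.i.d.\ input. The pending requests in our model resemble a buffer of size $\kappa$. In the buffer problem, however, the arrival order is fixed, while our optimum chooses which core supplies the next request. The square-root rule in BLFU comes from broadcast scheduling~\cite{AW}, and we do not claim it as new.

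For $k=1$ our problem is close to finding a shortest common supersequence of random strings, studied for uniform letters in~\cite{JL,MRRY}. Union bounds over alignments of random strings go back to Chv\'atal and Sankoff~\cite{CS}. Our contribution is to make such a bound work at all popularity scales at once and in the presence of a cache.

\paragraph{Organization.}
Section~\ref{sec:theory} states the results for general distributions and proves the offline lower bound. Section~\ref{sec:power} evaluates the optimum for power laws, and Section~\ref{sec:multi} compares it with lock-step algorithms. Section~\ref{sec:conclusion} gives a consequence for supersequences and some open questions. The online cost is analyzed in Appendix~\ref{app:online}.

\section{Theoretical results}\label{sec:theory}
For a positive integer $K$, define
\[
\Phi(K)=\frac1K\Bigl(\sum_{i=k+1}^{k+K}\sqrt{p_i}\Bigr)^2+p[k+K+1:m],
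\qquad
\Lambda(K)=1+\ln\Bigl(1+\frac kK\Bigr).
\]
All implied constants in this section are absolute.

\begin{theorem}\label{thm:offline}
There is an absolute constant $\gamma>0$ such that, for all $\pi$, $k$, $\kappa$ and every integer $K\ge\kappa$,
\[
\rate(\opt)\ge\gamma\,\frac{\Phi(K)}{\Lambda(K)}.
\]
\end{theorem}

\begin{theorem}\label{thm:online}
For all $\pi$, $k$ and $\kappa$, we have $\rate(\blfu)\le2\Phi(\kappa)$. Every online algorithm, possibly randomized, has cost rate at least $\Phi(\kappa)/40$.
\end{theorem}

\begin{theorem}\label{thm:ratio}
For all $\pi$, $k$ and $\kappa$, we have $\roe(\blfu)=O(\log(2+k/\kappa))$. If $\pi$ is uniform on $k+\kappa$ pages, then every online algorithm, possibly randomized, has ratio-of-expectations $\Omega(\log(2+k/\kappa))$.
\end{theorem}

\noindent\textbf{Technical Overview.}
The optimum chooses the interleaving after seeing the input, so the sequence that it serves is not i.i.d. We therefore take a union bound over short descriptions of schedules.

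For each $d=1,8,64,\dots$ we divide time into phases in which $d$ pages of rank less than $k+2d$ stay outside the cache. Each phase can be charged $\Omega(d)$ loads, with no load charged at two scales. Once these absent sets are fixed, each core must thread its requests past them, and the cores do so independently. A weighting of time shows that the square roots of the costs at different scales add up. This produces the first term of $\Phi$.

The main difficulty is that naming an absent set takes about $\log(k/d)$ bits per load. A single union bound fails, because the many choices at small scales outweigh the deviation probabilities at large scales. We instead process widely separated groups of scales in turn. The scales already processed are summarized by a speed limit that the cores obey up to a small total excess. That summary is cheap to describe, so their absent sets are left out of all later union bounds.

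\subsection{Proof of Theorems \ref{thm:offline} and \ref{thm:ratio}}
We first derive Theorem~\ref{thm:ratio} from the other two.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The upper bound follows by taking $K=\kappa$. For the lower bound, let $\pi$ be uniform on $m=k+\kappa$ pages, so that $\Phi(\kappa)=\kappa/m$. Concatenate the sequences and cut the result into blocks, each ending when its $k$-th distinct page appears. The mean block length is $m(H_{k+\kappa}-H_\kappa)$, where $H_i$ is the $i$-th harmonic number. A full cache lacks only $\kappa$ pages, so an offline algorithm serves each block after the first with at most $\kappa$ loads. By the renewal theorem, $\rate(\opt)\le\Phi(\kappa)/(H_{k+\kappa}-H_\kappa)$. By Theorem~\ref{thm:online}, every online algorithm has ratio at least
\[
\max\Bigl\{1,\ \frac1{40}\ln\Bigl(1+\frac{k}{\kappa+1}\Bigr)\Bigr\}.\qedhere
\]
\end{proof}

We turn to Theorem~\ref{thm:offline}. ``With high probability'' means with probability tending to $1$ as $n\to\infty$, and $x^+=\max\{x,0\}$. Let $d_j=8^j$. A \emph{level} is an integer $j\ge0$ with $k+2d_j-1\le m$. For each level put
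\[
P_j=\{1,\dots,k+2d_j-1\},\qquad q_j=p_{k+2d_j-1},\qquad
\rho_j=\frac{d_jq_j}{2},\qquad s_j=\sqrt{\frac{d_j\rho_j}{2}}=\frac{d_j\sqrt{q_j}}2.
\]
The sets $\{k+d_j,\dots,k+2d_j-1\}$ are disjoint and have mass at least $d_jq_j$, so $\sum_j\rho_j\le1/2$. The number of $d_j$-element subsets of $P_j$ is at most
\begin{equation}\label{eq:sets}
\bigl(e(2+k/d_j)\bigr)^{d_j}\le\exp\bigl(2d_j\Lambda(d_j)\bigr).
\end{equation}

\paragraph{Phases.}
Consider a schedule with $L$ loads. The loads divide it into \emph{moments} $0,\dots,L$, where moment $t\ge1$ begins with the $t$-th load. Let $C_t$ be the cache content just after that load, and let $C_0=\emptyset$. Only pages of $C_t$ are served in moment $t$. A \emph{gap} is a page together with a maximal interval of moments $t$ in which the page is not in $C_t$. Order the gaps by their last moments, breaking ties by page number.

For each level $j$ we divide the moments into consecutive \emph{phases}. Suppose a phase starts at moment $t$. At least $2d_j-1$ gaps of pages in $P_j$ contain $t$. List all such gaps from latest to earliest, and call this the \emph{$(j,t)$-list}. The pages of its first $d_j$ gaps form the \emph{closed set} of the phase, and the phase ends with the last moment of the $d_j$-th gap. No page of the closed set is served during the phase. Let $L_j$ be the number of phases at level $j$, and let $B=\sum_jd_jL_j$.

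\begin{lemma}\label{lem:phases}
Every schedule satisfies $B\le2L+m$.
\end{lemma}
\begin{proof}
For a level-$j$ phase that starts at $t$ and is not the last one, call the gaps in positions $d_j,\dots,2d_j-1$ of the $(j,t)$-list its \emph{witnesses}. They end within the phase, so different phases of one level have different witnesses. Every witness is ended by a load of its page. Hence at most $L$ gaps are witnesses.

Fix such a phase and a level $i<j$. Suppose that one of its witnesses $\Delta$ is also a witness of a level-$i$ phase starting at $t'$. If $t'\le t$, then that phase is the level-$i$ phase containing $t$, which leaves at most $d_i$ choices for $\Delta$. If $t'>t$, then every gap before $\Delta$ in the $(i,t)$-list also contains $t'$, and so comes before $\Delta$ in the $(i,t')$-list. Thus $\Delta$ is among the first $2d_i-1$ gaps of the $(i,t)$-list.

In total, at most $\sum_{i<j}3d_i\le3d_j/7$ witnesses of our phase are witnesses at lower levels. Counting each witness at its lowest level gives $\sum_j(L_j-1)d_j/2\le L$. Finally, $\sum_jd_j\le m$.
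\end{proof}

\paragraph{Tracks.}
Let $G$ be a nonempty set of levels. A \emph{track} for $G$ is a row of $A\ge0$ \emph{slots} together with, for each $j\in G$, a partition of the slots into intervals. Each level-$j$ interval carries a closed set, which is a $d_j$-element subset of $P_j$. A page is \emph{open} at a slot if it belongs to none of the closed sets at that slot. A string of requests \emph{fits} the track if its requests can be assigned to strictly increasing slots at which they are open.

\begin{lemma}\label{lem:track}
Consider a track for $G$ with $A$ slots and at most $\ell_j$ intervals at level $j$, where $\ell_j\ge1$. Let $\sigma\ge0$ and put
\[
\rho=\sum_{j\in G}\rho_j,\qquad
\sigma'=\sigma\sqrt{1-\rho/2}+\sum_{j\in G}s_j,\qquad
V=\frac{\sigma^2A+\sum_{j\in G}d_j\ell_j}{\sigma'^2}.
\]
If $0<\varepsilon<1$ and $0<\mu\le\min_{j\in G}\rho_j$, then a string of $x$ independent requests from $\pi$ fits the track with probability at most
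\[
\exp\Bigl(-\varepsilon\mu\bigl((1-\varepsilon)x-V\bigr)^+\Bigr).
\]
\end{lemma}
\begin{proof}
The case $A=0$ is immediate. Otherwise define weights $y_A,\dots,y_1$, in this order, by
\begin{equation}\label{eq:clock}
y_\tau+\sum_{j\in G}\rho_jF_j(\tau)=1,
\end{equation}
where $F_j(\tau)$ is the total weight of the slots after $\tau$ in its level-$j$ interval. All weights are positive. Indeed $y_A=1$, and inductively $F_j(\tau)\le F_j(\tau+1)+y_{\tau+1}$ gives $y_\tau\ge(1-\rho)y_{\tau+1}$.

Let $v=\sum_\tau y_\tau$, and let $y(I)$ be the weight of an interval $I$. Multiply~\eqref{eq:clock} by $y_\tau$ and sum over $\tau$. This gives
\[
v=\Bigl(1-\frac\rho2\Bigr)\sum_\tau y_\tau^2+\sum_{j\in G}\frac{\rho_j}2\sum_{I\text{ at level }j}y(I)^2
\ \ge\ v^2\Bigl(\frac{1-\rho/2}{A}+\sum_{j\in G}\frac{\rho_j}{2\ell_j}\Bigr).
\]
By Cauchy--Schwarz, the last bracket times $\sigma^2A+\sum_jd_j\ell_j$ is at least $\sigma'^2$. Hence $v\le V$.

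Place the requests greedily. Each one consumes the remaining slots up to and including the first at which it is open, or all of them if there is no such slot. Let $\xi$ be the weight that it consumes, and set $\xi=1$ if no slots remained. If the string fits, then the greedy placement succeeds and the $x$ values of $\xi$ sum to at most $V$.

Condition on the earlier requests, and suppose that the first remaining slot is $\tau$. For each $j\in G$, remove from the level-$j$ closed set at $\tau$ all pages that are closed at $\tau$ at lower levels. The resulting sets are disjoint. The one for level $j$ has at least $6d_j/7$ pages, and so has mass at least $\rho_j$. A request in it consumes weight at least $y_\tau+F_j(\tau)$. Thus $\xi$ stochastically dominates a variable $\xi'$ that equals $y_\tau+F_j(\tau)$ with probability $\rho_j$ for each $j$, and equals $y_\tau$ otherwise. By~\eqref{eq:clock}, $\E\xi'=1$ and $0\le\xi'\le1/\mu$. Therefore
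\[
\E e^{-\varepsilon\mu\xi}\le1-\varepsilon\mu+\tfrac12\varepsilon^2\mu^2\,\E\xi'^2\le e^{-\varepsilon\mu(1-\varepsilon)}.
\]
The final bound also holds when no slots remain. Multiply these conditional bounds and apply Markov's inequality. The positive part may be taken because a probability is at most $1$.
\end{proof}

For a single level, a direct union bound is enough.

\begin{lemma}\label{lem:single}
For each level $j$, with high probability every schedule has
\[
L_j\ge\frac{\rho_jN}{8\bigl(\kappa+2d_j\Lambda(d_j)\bigr)}.
\]
\end{lemma}
\begin{proof}
Let $\ell$ be the integer part of the right-hand side, and suppose that $L_j\le\ell$. List the closed sets at level $j$, pad the list to length $\ell$, and give each set $n$ slots. The sequence of every core fits this track. Apply Lemma~\ref{lem:track} with $G=\{j\}$, $\sigma=0$, $\varepsilon=1/2$ and $\mu=\rho_j$, so that $V=2\ell/\rho_j$. All $\kappa$ sequences fit a fixed track with probability at most $\exp(-\rho_jN/4+\kappa\ell)$. By~\eqref{eq:sets}, there are at most $\exp(2d_j\Lambda(d_j)\ell)$ such tracks. The total probability is at most $\exp(-\rho_jN/8)$.
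\end{proof}

Fix $K\ge\kappa$, and write $\Lambda=\Lambda(K)$, $z_j=K/d_j$ and $R=10^{40}$. Note that
\begin{equation}\label{eq:lambda}
\Lambda(d_j)\le\Lambda+(\ln z_j)^+.
\end{equation}
Call level $j$ \emph{small} if $z_j\ge R$, and \emph{large} otherwise. Put
\[
S=\sum_{j\text{ small}}s_j,\qquad Q=\sum_{j\text{ large}}d_jq_j.
\]
The following lemma is proved in Section~\ref{sec:small}.

\begin{lemma}\label{lem:small}
With high probability, every schedule has $L\ge NS^2/(1000K\Lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
A large level has $\kappa<Rd_j$ and $\Lambda(d_j)\le\Lambda+\ln R$. So Lemma~\ref{lem:single} gives $d_jL_j=\Omega(d_jq_jN/\Lambda)$ with high probability. Sum over the large levels and use Lemma~\ref{lem:phases}. Together with Lemma~\ref{lem:small}, this yields
\[
\rate(\opt)=\Omega\Bigl(\frac{S^2/K+Q}{\Lambda}\Bigr).
\]
For $1\le i\le m-k$, assign page $k+i$ to the level $j$ with $2d_j-1\le i<16d_j-1$. Level $j$ receives at most $14d_j$ pages, each of probability at most $q_j$. The pages assigned to small levels have $i<K$, and the square roots of their probabilities sum to at most $28S$. The pages assigned to large levels have total mass at most $14Q$. By Cauchy--Schwarz,
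\[
\Phi(K)\le\frac{\bigl(28S+\sqrt{14KQ}\bigr)^2}{K}+14Q=O\bigl(S^2/K+Q\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:small}}\label{sec:small}
We may assume $S>0$. Put $\varphi=S^2/K$ and $M=\varphi N$. Call a schedule \emph{cheap} if $L<M/(1000\Lambda)$. By Lemma~\ref{lem:phases}, we can take $n$ so large that $\kappa\le M$ and every cheap schedule has
\begin{equation}\label{eq:cheap}
B\le\frac{M}{400\Lambda}.
\end{equation}
We show that with high probability no cheap schedule exists.

We use one counting fact. The number of nonnegative integer vectors of a given length at most $a$, with sum at most $b$, is at most
\begin{equation}\label{eq:count}
\exp\bigl(2\sqrt{ab}\bigr).
\end{equation}
This follows from $\binom{a+b}{a}\le(1+b/a)^a(1+a/b)^b$ for positive integers $a,b$, and from $\ln(1+x)\le\sqrt x$.

\paragraph{Groups of levels.}
Discard the small levels with $s_j<Sz_j^{-1/4}$. Their values $s_j$ sum to at most $SR^{-1/4}/(1-8^{-1/4})\le S/2$. Every remaining small level satisfies
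\begin{equation}\label{eq:rho}
\rho_j=2s_j^2/d_j\ge\varphi\sqrt{z_j}.
\end{equation}
Sort these levels into the classes $R^{25^i}\le z_j<R^{25^{i+1}}$ for $i\ge0$. Keep either the classes with even $i$ or those with odd $i$, so that the kept values $s_j$ sum to at least $S/4$. Call the nonempty kept classes $G_1,\dots,G_h$, in order of increasing level. Let $r_g$ be the lower endpoint of the class $G_g$. Then
\[
R\le r_g\le z_j<r_g^{25}\quad(j\in G_g),\qquad r_g\ge r_{g+1}^{625}\quad(g<h).
\]
Define $\sigma_0=0$ and
\[
\sigma_g=\sigma_{g-1}\Bigl(1-\frac12\sum_{j\in G_g}\rho_j\Bigr)^{1/2}+\sum_{j\in G_g}s_j.
\]
Since $\sum_j\rho_j\le1/2$, we have
\begin{equation}\label{eq:sigma}
\sigma_{g-1}^2\le2\sigma_g^2,\qquad\sigma_h^2\ge S^2/32.
\end{equation}
None of these choices depends on $n$, on the input or on the schedule.

\paragraph{Windows and excess.}
Consider a cheap schedule. For $0\le g\le h$, cut the moments at all phase boundaries of the levels in $G_{g+1},\dots,G_h$. Call the resulting intervals \emph{$g$-windows}. There is one $h$-window. Each $g$-window is a union of $(g-1)$-windows, and the closed sets of $G_g$ are constant in each $(g-1)$-window.

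Let $T_g$ be $\kappa$ times the number of $g$-windows. Every level in $G_g,\dots,G_h$ has $d_j>K/r_g^{25}$, so these levels have at most $Br_g^{25}/K$ phases in total. Together with $T_h=\kappa$, this gives
\begin{equation}\label{eq:pairs}
T_{g-1}\le Mr_g^{25},\qquad T_g\le Mr_g^{1/25}\qquad(1\le g\le h).
\end{equation}
Let $L_j(W)$ be the number of level-$j$ phases that meet a window $W$. Set $B_0=0$ on every $0$-window, and for a $g$-window $W$ set
\[
B_g(W)=\sum_{W'\subseteq W}B_{g-1}(W')+\sum_{j\in G_g}d_jL_j(W).
\]
Here and below, $W'$ ranges over $(g-1)$-windows. Each cut splits at most one phase of a given level. So for $j\in G_g$, the sum of $L_j(W)$ over the $g$-windows is at most $L_j+\sum_{i>j}L_i$. The value $B_h$ on the single $h$-window therefore satisfies
\begin{equation}\label{eq:Bh}
B_h\le B+\sum_iL_i\sum_{j<i}d_j\le2B.
\end{equation}

Let $X(c,W)$ be the number of requests of core $c$ served in $W$. For $g\ge1$, define the \emph{excess}
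\[
E_g=\sum_c\ \sum_{g\text{-windows }W}\Bigl(X(c,W)-\frac{B_g(W)}{\sigma_g^2}\Bigr)^+,
\]
and put $E_0=0$. We prove by induction on $g=1,\dots,h$ that with high probability every cheap schedule satisfies
\begin{equation}\label{eq:claim}
E_g\le Nr_g^{-1/10}.
\end{equation}
This suffices. Indeed, by~\eqref{eq:cheap}, \eqref{eq:sigma} and~\eqref{eq:Bh}, any cheap schedule has
\[
E_h\ge N-\frac{\kappa B_h}{\sigma_h^2}\ge N-\frac{64B}{\varphi}>\frac N2,
\]
which contradicts~\eqref{eq:claim} for $g=h$.

\paragraph{Certificates.}
Fix $g$ and write
\[
r=r_g,\qquad\varepsilon=r^{-1/8},\qquad\mu=\varphi r^{1/2},\qquad
u=\Bigl\lceil\frac1{\varphi r^{1/4}}\Bigr\rceil,\qquad\eta=\frac1{\varphi r^{26}}.
\]
By~\eqref{eq:rho}, $\mu\le\min_{j\in G_g}\rho_j\le1$. In particular $u\le2/(\varphi r^{1/4})$. By the induction hypothesis, we need only consider cheap schedules with $E_{g-1}\le Nr^{-62}$. The \emph{certificate} of such a schedule has three parts. We count their possible values over all inputs.
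\begin{enumerate}
\item The first part is $L$, the phase boundaries of all levels, and the closed sets of the levels in $G_g$. There are at most $e^M$ values of $L$. The boundaries are sets $J_j\subseteq\{1,\dots,L\}$ with $\sum_jd_j|J_j|\le M$, so they can be chosen in at most
\[
e^M\prod_j(1+e^{-d_j})^L\le e^{2M}
\]
ways. By~\eqref{eq:sets}, \eqref{eq:lambda} and~\eqref{eq:cheap}, the closed sets can be chosen in at most $\exp(2B(\Lambda+25\ln r))\le\exp(M\ln r)$ ways. This part determines all windows and the functions $B_0,\dots,B_h$.

\item The second part records, for each core $c$ and each $(g-1)$-window $W'$, the integer
\[
f(c,W')=\Bigl\lfloor\frac1\eta\Bigl(X(c,W')-\frac{B_{g-1}(W')}{\sigma_{g-1}^2}\Bigr)^+\Bigr\rfloor.
\]
For $g=1$ we set $f=0$ instead. There are at most $Mr^{25}$ entries, and their sum is at most $E_{g-1}/\eta\le Mr^{-25}$. By~\eqref{eq:count} there are at most $e^{2M}$ choices.

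\item The third part records, for each core $c$ and each $g$-window $W$, the integer $a(c,W)=\lfloor Y/u\rfloor$, where $Y$ is the number of requests of $c$ served up to the end of $W$. The increments of these integers from one window to the next, starting from $0$, form a vector of length at most $Mr^{1/25}$ and sum at most $N/u\le Mr^{1/4}$. By~\eqref{eq:count} there are at most $\exp(2Mr^{1/6})$ choices.
\end{enumerate}
Since $r\ge10^{40}$, the number of certificates is at most
\begin{equation}\label{eq:certs}
\exp\bigl(M(5+\ln r+2r^{1/6})\bigr)\le\exp\bigl(Mr^{1/4}/2\bigr).
\end{equation}

\paragraph{The induction step.}
For each core $c$ and each $g$-window $W$, a certificate determines a track and a segment of the input.

The track is a track for $G_g$. Each $W'\subseteq W$, in order of time, contributes
\[
\Bigl\lfloor\frac{B_{g-1}(W')}{\sigma_{g-1}^2}+\eta\bigl(1+f(c,W')\bigr)\Bigr\rfloor
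\]
slots, or $n$ slots if $g=1$. These slots carry the closed sets of $G_g$ in force during $W'$. There are at least $X(c,W')$ of them, so the requests of $c$ served in $W$ fit the track. Let $V(c,W)$ be the quantity $V$ of Lemma~\ref{lem:track}, with $\sigma=\sigma_{g-1}$ and $\ell_j=L_j(W)$. Then $\sigma'=\sigma_g$, and~\eqref{eq:sigma} gives
\begin{equation}\label{eq:V}
V(c,W)\le\frac{B_g(W)}{\sigma_g^2}+2\eta\sum_{W'\subseteq W}\bigl(1+f(c,W')\bigr).
\end{equation}
This also holds for $g=1$, because $\sigma_0=0$.

Let $a^-$ be the value of $a(c,\cdot)$ at the previous $g$-window, or $0$ if there is none. The segment consists of the requests of $c$ with indices in $\bigl(u(a^-+1),\,u\,a(c,W)\bigr]$, and may be empty. All these requests are served in $W$, so the segment fits the track. Its length $x(c,W)$ is at least $X(c,W)-2u$. Different pairs $(c,W)$ have disjoint segments.

The number
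\[
D=\sum_{c,W}\bigl((1-\varepsilon)x(c,W)-V(c,W)\bigr)^+
\]
depends only on the certificate. Fix a certificate with $D\ge\varepsilon N$. Its segments occupy fixed disjoint sets of positions, so they are independent. By Lemma~\ref{lem:track}, they all fit their tracks with probability at most
\[
\exp(-\varepsilon\mu D)\le\exp(-\varepsilon^2\mu N)=\exp(-Mr^{1/4}).
\]
By~\eqref{eq:certs}, with high probability every schedule under consideration has a certificate with $D<\varepsilon N$. For such a schedule, \eqref{eq:V} gives
\[
\Bigl(X(c,W)-\frac{B_g(W)}{\sigma_g^2}\Bigr)^+
\le2u+\varepsilon x(c,W)+\bigl((1-\varepsilon)x(c,W)-V(c,W)\bigr)^++2\eta\sum_{W'\subseteq W}\bigl(1+f(c,W')\bigr).
\]
Summing over $c$ and $W$ and using~\eqref{eq:pairs}, we obtain
\begin{align*}
E_g&\le2uT_g+2\varepsilon N+2\eta T_{g-1}+2E_{g-1}\\
&\le N\bigl(4r^{1/25-1/4}+2r^{-1/8}+2r^{-1}+2r^{-62}\bigr)
\le10Nr^{-1/8}\le Nr^{-1/10}.
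\end{align*}
This proves~\eqref{eq:claim}. Since $h$ does not depend on $n$, the lemma follows.\qed

\section{The power-law case}\label{sec:power}
In this section and the next,
\[
p_i=\frac{i^{-\alpha}}{Z},\qquad Z=\sum_{i=1}^mi^{-\alpha},\qquad\alpha>0,\qquad m\ge2\max\{k,\kappa\},
\]
and implied constants depend only on $\alpha$. For these distributions Theorem~\ref{thm:offline} gives the exact order of the optimum.

\begin{proposition}\label{prop:power}
Under these assumptions, $\rate(\opt)=\Theta(\Phi(\kappa))$ and $\roe(\blfu)=O(1)$. If $\kappa\le k$, then $\rate(\opt)=\Theta(p[k+1:m])$. If $\kappa>k$, then
\[
\rate(\opt)=
\begin{cases}
\Theta(1)&\text{if }\alpha<1,\\
\Theta\bigl(\ln(m/\kappa)/\ln m\bigr)&\text{if }\alpha=1,\\
\Theta(\kappa^{1-\alpha})&\text{if }1<\alpha<2,\\
\Theta\bigl(\ln^2(1+\kappa/k)/\kappa\bigr)&\text{if }\alpha=2,\\
\Theta(k^{2-\alpha}/\kappa)&\text{if }\alpha>2.
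\end{cases}
\]
\end{proposition}
\begin{proof}
Take $K=\max\{k,\kappa\}$, so that $\Lambda(K)<2$. Theorem~\ref{thm:offline} gives $\rate(\opt)=\Omega(\Phi(K))$, and Theorem~\ref{thm:online} gives $\rate(\opt)\le\rate(\blfu)\le2\Phi(\kappa)$. If $\kappa\le k$, then
\[
\Phi(k)\ge kp_{2k}+p[2k+1:m]\ge2^{-\alpha}p[k+1:m]\ge2^{-\alpha}\Phi(\kappa),
\]
where the last step is Cauchy--Schwarz. This settles the case $\kappa\le k$.

If $\kappa>k$, then $K=\kappa$ and it remains to estimate
\[
Z\Phi(\kappa)=\frac1\kappa\Bigl(\sum_{i=k+1}^{k+\kappa}i^{-\alpha/2}\Bigr)^2+\sum_{i=k+\kappa+1}^mi^{-\alpha}.
\]
The first term has order $\kappa^{1-\alpha}$ for $\alpha<2$, order $\ln^2(1+\kappa/k)/\kappa$ for $\alpha=2$, and order $k^{2-\alpha}/\kappa$ for $\alpha>2$. For $\alpha>1$ we have $Z=\Theta(1)$, and the second term is $O(\kappa^{1-\alpha})$, which is at most a constant times the first. For $\alpha\le1$ the two terms together have the order of $\sum_{\kappa<i\le m}i^{-\alpha}$. This is $\Theta(Z)$ for $\alpha<1$. For $\alpha=1$ it is $\Theta(\ln(m/\kappa))$, and $Z=\Theta(\ln m)$.
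\end{proof}

\section{The multi-core power-law case}\label{sec:multi}
We now compare lock-step algorithms with this optimum. The multi-core power law is roughly flat up to rank $(\kappa/Z)^{1/\alpha}$, so we put
\[
k^*=\max\bigl\{k,(\kappa/Z)^{1/\alpha}\bigr\}.
\]

\begin{theorem}\label{thm:lockstep}
Let $\pi$ be a power law with exponent $\alpha>0$ on $m\ge2\max\{k,\kappa\}$ pages, and let $\alg$ be lock-step LRU or lock-step PLFU. If $\kappa\le k$ or $\alpha<1$, then $\roe(\alg)=\Theta(1)$. Otherwise,
\[
\roe(\alg)=
\begin{cases}
\Theta\bigl(\ln(m/k^*)/\ln(m/\kappa)\bigr)&\text{if }\alpha=1,\\
\Theta\bigl((\kappa/k^*)^{\alpha-1}\bigr)&\text{if }1<\alpha<2,\\
\Theta\bigl((\kappa/k^*)/\ln^2(1+\kappa/k)\bigr)&\text{if }\alpha=2,\\
\Theta\bigl((\kappa/k)(k/k^*)^{\alpha-1}\bigr)&\text{if }\alpha>2.
\end{cases}
\]
The lower bounds hold for every lock-step algorithm, online or offline.
\end{theorem}

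For $\kappa>k$ and $\alpha>1$ we have $k\le k^*\le k(\kappa/k)^{1/\alpha}$. So each of the last three expressions lies, up to constants, between two positive powers of $\kappa/k$. For $\alpha>1$ the ratio is therefore bounded exactly when $\kappa=O(k)$.

To prove the theorem we first find the cost of lock-step service. Let $\Gamma=\sum_{i>k}\min\{p_i,1/\kappa\}$.

\begin{lemma}\label{lem:lockstep}
Under the assumptions of Theorem~\ref{thm:lockstep}, lock-step LRU and PLFU have cost rate $O(\Gamma)$, and every lock-step algorithm has cost rate $\Omega(\Gamma)$.
\end{lemma}
\begin{proof}
Page $i$ occurs in a round with probability at most $\min\{\kappa p_i,1\}$, so PLFU has cost rate at most $2\Gamma$. For LRU, cut the merged sequence greedily into maximal blocks with at most $k$ distinct pages. LRU pays at most $k$ per block. Every block but the last contains at least $k/2$ requests for pages $i>k/2$. Since $p_i\le3^\alpha p_{i+k}$ for $k/2<i\le k$, the cost rate of LRU is at most
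\[
2\sum_{i>k/2}\min\{p_i,1/\kappa\}\le2(1+3^\alpha)\Gamma.
\]

For the lower bound, let $T$ be the least positive integer with $\kappa Tp_{2k}\ge2$. The expected number $U$ of distinct pages in $T$ rounds satisfies
\[
U\ge\sum_i\bigl(1-e^{-\kappa Tp_i}\bigr)\ge2k(1-e^{-2})\ge3k/2.
\]
While serving these rounds, a lock-step algorithm makes in expectation at least
\[
U-k\ge\frac U3\ge\frac15\sum_{i>k}\min\{\kappa Tp_i,1\}
\]
loads. Its cost rate is thus at least $\frac15\sum_{i>k}\min\{p_i,1/(\kappa T)\}$. For $T=1$ this is $\Gamma/5$. For $T>1$, minimality gives $1/(\kappa T)\ge p_{2k}/4\ge2^{-\alpha-2}p_i$ for all $i>k$, and the cost rate is at least $2^{-\alpha-2}\Gamma/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lockstep}]
By Lemma~\ref{lem:lockstep}, we must estimate $\Gamma/\rate(\opt)$. Every ratio is at least $1$, and $\Gamma\le p[k+1:m]\le1$. So Proposition~\ref{prop:power} settles the cases $\kappa\le k$ and $\alpha<1$.

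Otherwise $k^*\le\kappa\le m/2$. The pages with $k<i\le k^*$, if there are any, contribute at most $k^*/\kappa=(k^*)^{1-\alpha}/Z$ to $\Gamma$. Each page $i>k^*$ contributes $p_i$. Hence $Z\Gamma=\Theta(\ln(m/k^*))$ for $\alpha=1$, and $\Gamma=\Theta((k^*)^{1-\alpha})$ for $\alpha>1$. Now divide by the values in Proposition~\ref{prop:power}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
When cores with one common distribution can be interleaved freely, knowing the future is worth a factor $\Theta(\log(2+k/\kappa))$ in the worst case. For power laws on at least $2\max\{k,\kappa\}$ pages it is worth only a constant, while for $\alpha>1$ control of the interleaving is worth a power of $\kappa/k$.

\paragraph{Common supersequences of random strings.}
Fix $\kappa$ and a distribution $\pi$ on $m\ge2$ letters. For all sufficiently large $n$, a shortest common supersequence of $\kappa$ independent $\pi$-random strings of length $n$ has expected length $\Theta(n\Psi)$, with absolute constants, where
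\[
\Psi=\Bigl(\sum_{i=1}^{\kappa}\sqrt{p_i}\Bigr)^2+\kappa\,p[\kappa+1:m].
\]
For the upper bound, run BLFU with the thresholds for $k=0$ and write one letter for each swap. The analysis in Appendix~\ref{app:online} gives expected length at most $n\Psi+o(n)$. For the lower bound, take $k=1$. A common supersequence has length at least $n$, and it yields a schedule whose cost is at most its length. Since $\Psi\le3+2\kappa\Phi(\kappa)$ and $\Lambda(\kappa)<2$, Theorem~\ref{thm:offline} gives the claim.

\paragraph{Future directions.}
Our proofs use that all cores have the same distribution, and we do not know the optimal ratio when the distributions differ. For $\kappa$ much smaller than $k$, our bounds determine the offline cost of a general distribution only within a factor $O(\log(k/\kappa))$. It would be useful to close this gap for each distribution, and to find the leading constant in Theorem~\ref{thm:ratio}. Finally, Theorem~\ref{thm:offline} remains valid under any limit on how long a core may wait, since such a limit only removes schedules. How the best online cost depends on that limit is open.

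\appendix
\section{Proof of Theorem \ref{thm:online}}\label{app:online}

\paragraph{The cost of BLFU.}
Until some core finishes, each swap of page $i$ costs $2$ and serves at least $b_i$ requests for $i$. The expected cost of this part is at most
\[
k+2N\sum_{i>k}\frac{p_i}{b_i}\le k+2N\Phi(\kappa).
\]
Each later request costs at most $2$. So it suffices to show that the expected number of later requests is $o(n)$.

Run BLFU on infinite sequences. The vector of pending pages just before a swap is a Markov chain on $\{k+1,\dots,m\}^\kappa$. The state $(k+1,\dots,k+1)$ is reachable from every state. Indeed, if several distinct pages are pending, then with positive probability all the served cores next request another page that is already pending, and the number of distinct pending pages drops. If only one page is pending, then all cores are served, and they may all request $k+1$ next.

The vectors of progress made by the cores between successive visits to this state are i.i.d., nonzero, and of finite mean. Their coordinates have equal means, since the state and the rule are symmetric in the cores. By the strong law of large numbers, all cores advance at the same positive asymptotic rate per swap. So when the first core has completed $n$ requests, every core has completed $n-o(n)$, almost surely. The number of remaining requests is at most $\kappa n$, and bounded convergence shows that its expectation is $o(n)$.

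\paragraph{The online lower bound.}
Let $\psi(\lambda)=\sum_{i>k}\min\{p_i,\sqrt{\lambda p_i}\}$. The ratio $\psi(\lambda)/\lambda$ is continuous, tends to infinity as $\lambda\to0$, and tends to $0$ as $\lambda\to\infty$. Choose $\lambda>0$ with $\psi(\lambda)=\lambda\kappa$. At most $\kappa$ pages $i>k$ have $p_i\ge\lambda$, so $p[k+\kappa+1:m]\le\lambda\kappa$. Also,
\[
\sum_{i=k+1}^{k+\kappa}\sqrt{p_i}\le\frac{\psi(\lambda)}{\sqrt\lambda}+\kappa\sqrt\lambda=2\kappa\sqrt\lambda.
\]
Hence $\Phi(\kappa)\le5\lambda\kappa$.

List the $N$ requests in the order in which an online algorithm learns them, taking the first $\kappa$ one at a time. Each has distribution $\pi$, conditionally on the past and on the algorithm's random bits. Call a request \emph{missed} if its page is outside the cache when the request is revealed. Group the missed requests for page $i$ into \emph{batches} according to the next load of $i$. The cost is at least the number of nonempty batches.

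Put $a_i=\frac14\min\{1,\sqrt{\lambda/p_i}\}$. Charge $a_i-2a_i^2w_i$ to a missed request for page $i$, where $w_i$ is the number of requests already in its batch. A batch of size $b$ receives the total charge
\[
a_ib-a_i^2b(b-1)\le2a_ib-a_i^2b^2\le1.
\]
So the cost is at least the sum of all charges.

Just before a request is revealed, all requests in the current batches are pending, and thus $\sum_iw_i\le\kappa$. Moreover, $p_ia_i$ is nonincreasing in $i$, and $p_ia_i^2\le\lambda/16$. If the cache content is $C$, the conditional expectation of the next charge is
\[
\sum_{i\notin C}p_i(a_i-2a_i^2w_i)\ge\frac{\psi(\lambda)}4-\frac{\lambda\kappa}8=\frac{\lambda\kappa}8\ge\frac{\Phi(\kappa)}{40}.
\]
Summing over the $N$ requests completes the proof.\qed

\end{document}
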